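# What the Hamming Distances Predict in the Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the Hamming distances between strategies reveal about success rates in the minority game. We consider non-adaptive versions of the game: each of $N$ agents holds $s$ random strategies and uses them with fixed probabilities, and the $P=2^m$ histories are equally likely. For $N\to\infty$ and $P\ge(\frac12+\epsilon)sN\log_2N$, we prove that the success rate of an agent, conditioned on all the distances, is asymptotically Gaussian and centred on the binomial formula of D'Hulst and Rodgers. That formula is therefore asymptotically the best possible prediction. When each agent picks one of his strategies uniformly at random, it explains a fraction $1/(s\arcsin(1/s))$ of the variance, which is $2/\pi$ for $s=1$ and $3/\pi$ for $s=2$. The same holds for an observer who also sees the strategies of all the other agents. For this observer the constant $\frac12$ is sharp: below it he recovers the success rate exactly, with high probability. For the average success rate of the population, above the same threshold, the binomial formula has twice the correct slope and predicts no better than a constant.

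## 1 Introduction

A trader gains by selling when most of the others buy, and by buying when most of them sell. His profit depends on how his reading of past prices differs from theirs. An outside observer seldom sees these readings in full, but he can measure how often any two traders take opposite decisions.

The minority game [1,2] turns this situation into a model. A strategy is a binary string that assigns a decision to each history. The frequency with which two strategies disagree is their Hamming distance. The mean square excess demand is an affine function of the distances between the strategies in use, a fact that underlies the crowd-anticrowd theory [3].

The success rate of an agent, which is the frequency with which he is in the minority, has no such expression. D'Hulst and Rodgers [4] estimated it by treating his disagreements with the others as independent events. They obtained a binomial formula that uses a single number, his mean distance to the others. In this paper we ask whether a better formula exists, one that may use every distance in an arbitrary way. We have not found this question in the literature.

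There is reason to expect a better formula. The distances are exact rational numbers, and for short memories they determine the strategies [5,6]. Recovering one string from its distances to known random strings is the coin weighing problem of Erdős and Rényi [7], whose threshold is known from work on pooled data [8,9]. Those results concern the string itself. They do not say whether a given function of it can be predicted above the threshold, and some functions can be, such as the distances themselves.

The usual way to condition on exact distances is a local limit theorem. Those known to us for Gram matrices of sign matrices, starting with [10], require the number of histories to exceed a power of $N$ greater than one. We use a symmetry of the game instead, and obtain the conditional law all the way down to the coin weighing threshold.

In Sec. 2 we define the model and recall the binomial formula. In Sec. 3 we expand the success rate of an agent and state the main result. It is proved in Sec. 4, by comparing the agent with a copy who has the same distances. In Sec. 5 we turn to the average success rate of the population, for which the formula behaves quite differently.

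## 2 The model

There is an odd number $N=n+1$ of agents, who choose between the sides $+1$ and $-1$. There are $P=2^m$ histories $\mu$. We take them to be equally likely, as in [4]; this is exact if the history is drawn at random at each step [11]. The proofs hold for any integer $P$.

Agent $j$ holds $s$ strategies $\sigma_{j1},\dots,\sigma_{js}\in\{\pm1\}^P$, all independent and uniformly distributed. The normalized Hamming distance is

$$d(\sigma,\sigma')=\tfrac12\left(1-\sigma\cdot\sigma'/P\right).$$

Given the strategies and the history $\mu$, the agents decide independently, and the decision of agent $j$ has mean

$$\omega_j^\mu=\sum_{a=1}^s c_{ja}\sigma_{ja}^\mu,\qquad \sum_a|c_{ja}|\le1 .$$

The weights $c_{ja}$ are known and do not depend on the strategies. We put $q_j=\sum_ac_{ja}^2$. Throughout, $s$ is fixed, $N\to\infty$, and

$$\frac1N\sum_jq_j\to q\in(0,1]. \tag{1}$$

This covers two models of [4].

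- In the stochastic version, each agent picks one of his strategies at random. Then $c_{ja}=1/s$ and $q=1/s$.
- In the evolutionary version, based on [12], agent $j$ follows his single strategy with probability $p_j$. If the $p_j$ are frozen at values independent of the strategies, then $c_{j1}=2p_j-1$.

The success rate $\tau$ of agent 1 is his probability of being in the minority, given all the strategies. It is random because the strategies are. Agents $i$ and $j$ disagree with probability

$$d_{ij}=\tfrac12\left(1-\omega_i\cdot\omega_j/P\right),$$

which is an affine function of the Hamming distances. In the stochastic version, it is the mean distance between a strategy of $i$ and a strategy of $j$. For evolutionary agents it differs from the effective distance of [4]. Let $\bar d$ be the average of $d_{1j}$ over $j\ge2$. Eq. (11) of [4] predicts the success rate $\Phi(\bar d)$, where

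$$\Phi(d)=\sum_{i>n/2}\binom ni d^i(1-d)^{n-i}.$$

We write $\tau_0=\Phi(1/2)$.

No formula can be exact for every population. Take $N=5$ and $m=3$, label the histories by $(u_1,u_2,u_3)\in\{\pm1\}^3$, and let the agents always play $1,\ u_1,\ u_2,\ u_3$ and $\pm u_1u_2u_3$. All ten distances equal $1/2$ for either sign. The success rate of the first agent is $1/8$ for the plus sign and $1/2$ for the minus sign, whereas $\Phi(1/2)=5/16$. Our question is what happens for a typical population.

We consider two observers. The first knows $\mathcal D$, the table of all distances between the $sN$ strategies. The second knows $\mathcal I$, which consists of $\mathcal D$ and the complete strategies of agents $2,\dots,N$. For $\mathcal F=\mathcal D$ or $\mathcal I$, the best prediction in mean square is $E[\tau\mid\mathcal F]$. We call $\operatorname{Var}E[\tau\mid\mathcal F]/\operatorname{Var}\tau$ the explained fraction.

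## 3 Success rates

In this section and the next, the weights of agent 1 are fixed and $q_1>0$.

Let $u_j$ be the decision of agent $j$, and let $B=u_2+\dots+u_N$. The indicator that agent 1 wins is

$$\tfrac12\left(\mathbf 1_{B\neq0}-u_1\operatorname{sgn}B\right),$$

where $\operatorname{sgn}0=0$. Write $u_S=\prod_{j\in S}u_j$, and define $\omega_S^\mu$ in the same way. We expand

$$\operatorname{sgn}B=\sum_{S\subset\{2,\dots,N\}}b_{|S|}u_S,\qquad W_k=\binom nk b_k^2 .$$

Only odd degrees $k$ occur, and $b_1=2^{1-n}\binom{n-1}{n/2}$.

The sum $\sum_kW_k\rho^k$ is the expected product of the values of $\operatorname{sgn}B$ at two $\rho$-correlated uniform inputs. By the central limit theorem and Sheppard's formula [13, Ch. 5], it tends to

$$\frac2\pi\arcsin\rho=\sum_kw_k\rho^k .$$

Hence $W_k\to w_k$. Since $\sum W_k\le1=\sum w_k$, we also have $\sum_k|W_k-w_k|\to0$.

Define

$$t_S=P^{-1/2}\sum_\mu\omega_1^\mu\omega_S^\mu,\qquad R_k=b_k\sum_{|S|=k}t_S,\qquad R=\sum_{k\ge3}R_k .$$

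The $t_S$ are centred and orthogonal, with $Et_S^2=q_1\prod_{j\in S}q_j$. Averaging over the decisions and the history gives

$$2\sqrt P\,(\tau-\tau_0)=\Delta-R_1-R. \tag{2}$$

Here $\Delta$ is $P^{-1/2}$ times the sum over $\mu$ of the centred conditional probabilities that $B\ne0$. When the strategies are also averaged over, the decisions are independent fair signs. Therefore $E\Delta^2\le\Pr(B=0)=O(N^{-1/2})$.

Let $\bar q_k$ be the average of $\prod_{j\in S}q_j$ over the sets of size $k$. Then $\bar q_k\le1$, and $\bar q_k\to q^k$ by (1). Since $ER_k^2=W_kq_1\bar q_k$, we find

$$4P\operatorname{Var}\tau\to\frac{2q_1}\pi\arcsin q,\qquad ER_1^2\to\frac{2q_1}\pi q,\qquad ER^2\to v:=\frac{2q_1}\pi(\arcsin q-q). \tag{3}$$

The term $R_1$ is known to both observers, because $-R_1=2\sqrt P\,nb_1(\bar d-\frac12)$. It is the linear part of the binomial formula. Indeed, with $z=2d-1$,

$$\Phi'(d)=nb_1(1+z)(1-z^2)^{n/2-1}.$$

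As $b_1=O(n^{-1/2})$, this gives $|\Phi''|=O(n)$ on $[0,1]$, and so

$$\Phi(d)=\tau_0+nb_1\left(d-\tfrac12\right)+O\left(n\left(d-\tfrac12\right)^2\right). \tag{4}$$

The variable $\bar d-\frac12$ is a centred quadratic polynomial in independent signs, with variance at most $1/(4nP)$. The $L^4$ norm of such a polynomial is at most three times its $L^2$ norm [13, Ch. 9]. So the error in (4) at $d=\bar d$ is $O(1/P)$ in $L^2$. When $P\to\infty$, Eq. (2) becomes

$$Z:=2\sqrt P\left(\tau-\Phi(\bar d)\right)=-R+o(1)\quad\text{in }L^2. \tag{5}$$

Thus $R$ is the error of the binomial formula. It is orthogonal to every linear function of the distances. The difficulty is to exclude every nonlinear function of them. Let

$$P_c=\tfrac12\,sN\log_2N .$$

**Theorem 1.** *Fix $\epsilon\in(0,1)$.*

*(a) If $P\le(1-\epsilon)P_c$, then with probability tending to one, $\mathcal I$ determines $\tau$ exactly. The fraction explained by $\mathcal I$ tends to $1$.*

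*(b) If $P\ge(1+\epsilon)P_c$, let $\mathcal F$ be either $\mathcal D$ or $\mathcal I$. Then $E[Z\mid\mathcal F]\to0$ in $L^2$, and the conditional law of $Z$ given $\mathcal F$ converges weakly, in probability, to the centred Gaussian law of variance $v$. Consequently $\Phi(\bar d)$ has asymptotically the least mean square error among all functions of $\mathcal F$, and the explained fraction tends to*

$$\frac q{\arcsin q}.$$

Part (a) is the classical coin weighing estimate [7,8]. We include its short proof, whose notation we need for (b).

Let $V$ be the $M\times P$ matrix whose $M=sn$ rows are the strategies of agents $2,\dots,N$. Let $x=(x_1,\dots,x_s)$ be the strategies of agent 1. Knowing $\mathcal I$ amounts to knowing $V$, the vectors $Vx_a$ and the numbers $x_a\cdot x_b$. If a string $y$ differs from $x_a$ in $h\ge1$ places, each entry of $V(y-x_a)$ is twice a sum of $h$ fair signs. Hence

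$$\Pr(Vy=Vx_a\mid x)\le\min\left(\tfrac12,h^{-1/2}\right)^M. \tag{6}$$

Put $h_0=M^{1-\epsilon/2}$. The expected number of solutions $y\ne x_a$ is at most

$$(P+1)^{h_0}\,2^{-M}+2^P\,h_0^{-M/2}.$$

Under the hypothesis of (a), this is exponentially small in $N$. So $\mathcal I$ determines $x$, and hence $\tau$, except with exponentially small probability. By (3), that probability is negligible compared with $\operatorname{Var}\tau$. This proves (a).

For the distances alone we do not locate the transition exactly, but a restriction on $P$ is necessary. If $P\le(1-\epsilon)sN$, Odlyzko's theorem [5] says that, with probability tending to one, the only sign vectors in the span of $P$ random sign vectors of length $sN$ are those vectors and their opposites. Apply it to the columns of the matrix of all strategies. Their span is the range of the Gram matrix, so $\mathcal D$ determines them up to order and sign. It then determines every success rate.

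## 4 A second copy of the agent

We now prove Theorem 1(b). Given $V$ and $x$, choose $y=(y_1,\dots,y_s)$ uniformly among the sets of strategies for agent 1 that give the same information $\mathcal I$. Then $x$ and $y$ are conditionally independent and identically distributed given $\mathcal I$. In particular, $(V,y)$ has the same law as $(V,x)$. This is the usual two-replica construction of Bayesian inference. We write $t_S(y)$, $R(y)$ and so on for quantities computed with $y$ in place of $x$.

We first work in the range

$$(1+\epsilon)P_c\le P\le3N^{5/4}. \tag{7}$$

Below, $c$ and $C$ are positive constants that do not depend on $N$. The first step is to show that the two copies are nearly orthogonal, by a first moment argument of the kind used in [9,14].

**Lemma 1.** *Under (7), $\max_{a,b}|x_a\cdot y_b|/P\to0$ in probability.*

*Proof.* Fix $\delta>0$. To begin with, ignore the distances between the agent's own strategies. That is, choose the $y'_b$ independently and uniformly in the sets

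$$\mathcal S_b=\{y\in\{\pm1\}^P:Vy=Vx_b\}.$$

If $a\ne b$, then $y'_b$ is independent of $x_a$. Hoeffding's inequality gives $\Pr(|x_a\cdot y'_b|\ge\delta P)\le2e^{-\delta^2P/2}$.

For $a=b$, put $\Lambda=2^PP^{-M/2}$ and $\ell=\log_2P$. Since $P/\log_2P$ is increasing, (7) implies $\Lambda\ge2^{cP}$. It also implies $M=o(P)$ and $\ell^M=2^{o(P)}$.

There are $2^{o(P)}$ strings that differ from $x_b$ in fewer than $P/\ell^2$ places. Applying (6) to the other strings, we obtain

$$E\,\#\{y\in\mathcal S_b:|x_b\cdot y|\ge\delta P\}\le2^{o(P)}+2e^{-\delta^2P/2}\,\ell^M\Lambda\le2^{-cP}\Lambda. \tag{8}$$

We also need a lower bound on $|\mathcal S_b|$. A sum $X$ of $P$ fair signs satisfies $Ee^{X^2/4P}\le\sqrt2$. Hence $|Vx_b|^2\le4MP$, except with probability $(\sqrt2/e)^M$. The ball so defined contains at most $(CP)^{M/2}$ integer points. Given $V$, the probability that $Vx_b$ lies in this ball and $|\mathcal S_b|<T$ is therefore at most $T(CP)^{M/2}2^{-P}$.

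Taking $T=2^{-M}C^{-M/2}\Lambda$, we see that $|\mathcal S_b|\ge T$, except with probability $e^{-cM}$. With (8) and $M=o(P)$, this gives

$$\Pr\left(\max_{a,b}|x_a\cdot y'_b|\ge\delta P\right)\le e^{-cM}.$$

Finally, $y$ is distributed as $y'$ conditioned on having the same $s\times s$ Gram matrix as $x$. That matrix takes at most $K=(P+1)^{s^2}$ values. Given $V$ and the $Vx_a$, the tuples $x$ and $y'$ are independent and identically distributed. So the conditioning event has probability at least $1/(KN)$ given $(V,x)$, except on a set of probability at most $1/N$. The probability that $\max|x_a\cdot y_b|\ge\delta P$ is thus at most $1/N+KNe^{-cM}$, which tends to zero by (7). ∎

Orthogonality does not by itself control any given statistic. The two copies agree exactly on $R_1$, for example. The next lemma shows that they are uncorrelated on average over the sets $S$ of any fixed size $k\ge3$. Put

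$$C_k(x,y)=\binom nk^{-1}\sum_{|S|=k}t_S(x)\,t_S(y).$$

**Lemma 2.** *Fix $k\ge3$. Under (7), $E|C_k(x,y)|\to0$, uniformly in the weights of all the agents. Moreover, $C_k(x,x)$ and $C_k(y,y)$ tend to $q_1q^k$ in probability.*

*Proof.* Let $\omega$ and $\omega'$ be the mean decisions of agent 1 built from $x$ and $y$. Then $C_k(x,y)=\omega^TH\omega'/P$, where

$$H_{\mu\nu}=\binom nk^{-1}\sum_{|S|=k}\omega_S^\mu\omega_S^\nu .$$

For $\mu\ne\nu$, the terms of this sum are orthogonal and bounded by one, so $EH_{\mu\nu}^2\le\binom nk^{-1}$. The off-diagonal part of $H$ therefore has expected Frobenius norm at most $P\binom nk^{-1/2}=O(N^{-1/4})$.

The entry $H_{\mu\mu}$ has mean $\bar q_k$. Changing one of the independent variables $\omega_j^\mu$ alters it by at most $k/n$. By the Efron-Stein inequality, its variance is at most $k^2/n$.

The entries of $\omega$ and $\omega'$ lie in $[-1,1]$. Whatever their dependence on $V$, it follows that

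$$E\left|C_k(x,y)-\bar q_k\,\frac{\omega\cdot\omega'}P\right|=O(N^{-1/4}).$$

Since $|\omega\cdot\omega'|\le\max_{a,b}|x_a\cdot y_b|\le P$, Lemma 1 gives the first claim. The same estimate holds with $\omega'=\omega$, and $|\omega|^2/P\to q_1$ by the law of large numbers. This gives the second claim. ∎

To pass from these averages to $R$ itself, we use a symmetry and the following central limit theorem.

Let $F$ be a symmetric function on $\{1,\dots,n\}^k$ that vanishes when two indices coincide. It defines the polynomial $\sum F(i_1,\dots,i_k)\eta_{i_1}\cdots\eta_{i_k}$ in independent fair signs $\eta_i$. For $1\le r<k$, its contraction is

$$(F\star_rF)(I,J)=\sum_LF(I,L)F(J,L),$$

where $I$ and $J$ have $k-r$ indices and $L$ has $r$. Consider a fixed number of such polynomials, of fixed degrees at least two. *If their covariance matrix converges to a matrix with positive diagonal, and all their contractions tend to zero in $\ell^2$, then they converge jointly in law to the centred Gaussian vector with that covariance.* For Gaussian inputs this is due to Nualart and Peccati [15] and Peccati and Tudor [16]. It extends to signs by the universality theorem of Nourdin, Peccati and Reinert [17, Theorem 1.2].

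**Lemma 3.** *Under (7), the pair $(R(x),R(y))$ converges to two independent centred Gaussians of variance $v$, in the quadratic Wasserstein distance.*

*Proof.* For each $j\ge2$, multiply all the strategies of agent $j$ by a sign $\eta_j$. This preserves the law of $V$. It does not change the set of $y$ that are compatible with $x$, since it only changes the signs of some of the equations $Vy_a=Vx_a$. So it preserves the joint law of $(V,x,y)$.

The operation multiplies $t_S$ by $\eta_S$. Taking the signs random and independent of $(V,x,y)$, we may therefore replace the family of all $R_k(x)$ and $R_k(y)$ by

$$R_k^\eta(x)=b_k\sum_{|S|=k}t_S(x)\,\eta_S,\qquad R_k^\eta(y)=b_k\sum_{|S|=k}t_S(y)\,\eta_S .$$

Condition on $(V,x,y)$, so that these are polynomials in $\eta$. Those of different degrees are uncorrelated. For a fixed odd $k\ge3$, the covariance of $R^\eta_k(x)$ and $R^\eta_k(y)$ is $W_kC_k(x,y)$. By Lemma 2, it tends to zero in probability, and both variances tend to $w_kq_1q^k>0$.

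It remains to bound the contractions. The kernel of $R_k^\eta(x)$ is $F(i_1,\dots,i_k)=b_k\,t_{\{i_1,\dots,i_k\}}/k!$ on distinct indices, and $b_k=O(n^{-k/2})$. Thus $E\|F\star_rF\|^2$ is $O(n^{-2k})$ times a sum of at most $n^{2k}$ terms

$$E\left[t_{I\cup L}\,t_{J\cup L}\,t_{I\cup L'}\,t_{J\cup L'}\right].$$

Each $t_S$ is a normalized sum over $\mu$ of independent centred terms bounded by one, and different $t_S$ are orthogonal. Such a fourth moment is therefore at most $4$ in absolute value, and at most $1/P$ unless the four sets coincide in pairs.

A coincidence in pairs requires $I=J$, or $L=L'$, or $I\cup L=J\cup L'$, as sets. Each of these holds for $O(n^{2k-1})$ choices of indices. Hence

$$E\|F\star_rF\|^2=O(1/n+1/P).$$

The same bound holds for $y$, because $(V,y)$ has the law of $(V,x)$.

Every subsequence has a further subsequence along which the covariances and contractions converge almost surely. Along it, we apply the theorem quoted above conditionally, and then use bounded convergence. For each fixed $k_0$, the variables $R_k(x)$ and $R_k(y)$ with odd $3\le k\le k_0$ thus converge in law to independent centred Gaussians of variances $w_kq_1q^k$.

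The remaining degrees have limiting variance at most $\sum_{k>k_0}w_k$, which is small for large $k_0$. So $(R(x),R(y))$ converges in law as claimed. Its second moments converge by (3), which gives Wasserstein convergence. ∎

We can now remove the upper bound in (7). If $P>3N^{5/4}$, divide the histories into blocks $\beta$ of sizes $P_\beta$ between $N^{5/4}$ and $3N^{5/4}$. Let $\mathcal I^+$ consist of $V$ and the distances computed separately in each block. This is more information than $\mathcal I$. If (7) holds, put $\mathcal I^+=\mathcal I$.

Choose the copy $y$ given $\mathcal I^+$. The blocks are then independent, and

$$\big(R(x),R(y)\big)=\sum_\beta\sqrt{P_\beta/P}\;\big(R^\beta(x),R^\beta(y)\big).$$

Lemma 3 holds along every sequence of admissible block sizes, hence uniformly in them. Couple each block optimally, and independently, with its Gaussian limit. The differences are independent and centred, so their mean squares add, with weights $P_\beta/P$. Lemma 3 therefore holds for the whole sum.

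For real $\theta$, put $\phi=E[e^{i\theta R}\mid\mathcal I^+]$. Then

$$E\phi\to e^{-v\theta^2/2},\qquad E|\phi|^2=Ee^{i\theta(R(x)-R(y))}\to e^{-v\theta^2}.$$

So $\phi\to e^{-v\theta^2/2}$ in $L^2$. In the same way,

$$E\big(E[R\mid\mathcal I^+]\big)^2=E\,R(x)R(y)\to0 .$$

By Jensen's inequality, both $L^2$ convergences also hold with $\mathcal I$ or $\mathcal D$ in place of $\mathcal I^+$. With (5), they give the statements about $Z$. By (2), $2\sqrt P\,(E[\tau\mid\mathcal F]-\tau_0)=-R_1+o(1)$ in $L^2$, and the explained fraction follows from (3). This completes the proof of Theorem 1. ∎

As an illustration, suppose that an observer must guess whether the agent does better than the mean rate $\tau_0$. The variable $R_1$ is a normalized sum of independent terms with bounded fourth moments, so it is asymptotically Gaussian. By Theorem 1(b), the best guess is asymptotically to answer yes when $\bar d>1/2$. By Sheppard's formula, this guess is right with limiting probability

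$$\frac12+\frac1\pi\arcsin\sqrt{\frac q{\arcsin q}}. \tag{9}$$

For agents who always use one strategy, this is $0.794$. No use of the distances does better, even with all the other strategies in full view.

## 5 The success rate of the population

The binomial formula can also be applied to the whole population. Let $\bar\tau$ be the average of the $N$ success rates, and let $\bar D$ be the average of $d_{ij}$ over all pairs. One might expect $\Phi(\bar D)$ to be the best prediction of $\bar\tau$. We show that it is not.

The number of winners is $(N-|A|)/2$, where $A=u_1+\dots+u_N$. Expand $|A|=\sum_Ta_{|T|}u_T$, where only sets $T$ of even size occur. With $\xi_T=P^{-1/2}\sum_\mu\omega_T^\mu$, we have

$$2\sqrt{NP}\,(\bar\tau-\tau_0)=-N^{-1/2}\sum_{T\ne\emptyset}a_{|T|}\,\xi_T. \tag{10}$$

To find $a_2$, let $X$ be the sum of $N-2$ fair signs. Then

$$a_2=\tfrac14E\big(|X+2|+|X-2|-2|X|\big)=\tfrac12\Pr(|X|=1)=b_1 .$$

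The sets of size two therefore contribute to $\bar\tau$ the term

$$\lambda=\tfrac12\,nb_1\left(\bar D-\tfrac12\right). \tag{11}$$

This is exactly half of the linear term in (4).

**Theorem 2.** *Fix $\epsilon>0$, and suppose that (1) holds and $P\ge(1+\epsilon)P_c$. Then*

$$E[\bar\tau\mid\mathcal D]=\tfrac12\left(\tau_0+\Phi(\bar D)\right),$$

*up to an error of mean square $o(\operatorname{Var}\bar\tau)$. The fraction of the variance of $\bar\tau$ explained by $\mathcal D$ tends to*

$$\frac{q^2}{2\left(\sqrt{1-q^2}+q\arcsin q-1\right)}. \tag{12}$$

*The mean square error of the prediction $\Phi(\bar D)$ is $(1+o(1))\operatorname{Var}\bar\tau$, the same as that of the constant $\tau_0$.*

*Proof.* Put $U_k=\binom Nka_k^2/N$, so that $\sum_kU_k=1$. As in Sec. 3, $\sum_kU_k\rho^k$ tends to the expected product of the absolute values of two standard Gaussians of correlation $\rho$. This equals

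$$\frac2\pi\left(\sqrt{1-\rho^2}+\rho\arcsin\rho\right).$$

Its value at $\rho=1$ is one, so the coefficients converge in $\ell^1$. From (10),

$$4NP\operatorname{Var}\bar\tau\to\frac2\pi\left(\sqrt{1-q^2}+q\arcsin q-1\right),\qquad 4NP\,E\lambda^2\to\frac{q^2}\pi. \tag{13}$$

We next show that the higher degrees cannot be predicted. Reversing all the strategies of agent $j$ acts invertibly on $\mathcal D$, and changes the sign of $\xi_T$ exactly when $j\in T$. Hence the variables $E[\xi_T\mid\mathcal D]$ are orthogonal for different $T$. The part of (10) of degree $k$ thus has a conditional expectation whose mean square is

$$U_k\binom Nk^{-1}\sum_{|T|=k}E\big(E[\xi_T\mid\mathcal D]\big)^2. \tag{14}$$

Fix an even $k\ge4$. A uniformly random $T$ consists of a random agent $i$ and a uniformly random set $S$ of $k-1$ other agents. Let $i$ play the role of agent 1, so that $\xi_T=t_S$. Then

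$$E\big(E[t_S\mid\mathcal D]\big)^2\le E\big(E[t_S\mid\mathcal I^+]\big)^2=E\,t_S(x)t_S(y).$$

The average of the right side over $S$ is $EC_{k-1}(x,y)$. Under (7), this tends to zero uniformly in $i$, by Lemma 2. For larger $P$, it is a weighted average of the same quantities over the blocks, because different blocks are independent and centred. So (14) tends to zero.

The degrees above $k_0$ contribute at most $\sum_{k>k_0}U_k$, which is uniformly small for large $k_0$. Therefore

$$E[\bar\tau\mid\mathcal D]=\tau_0+\lambda+o\big((NP)^{-1/2}\big)\quad\text{in }L^2,$$

and (12) follows from (13).

Finally, $\bar D-\frac12$ is a centred quadratic polynomial in the signs, with variance $O(1/(N^2P))$. By (4) and (11), $\Phi(\bar D)=\tau_0+2\lambda+O(1/(NP))$ in $L^2$. This gives the first assertion.

For the last assertion, write $\bar\tau=\tau_0+\lambda+\lambda'$, with $\lambda'$ orthogonal to $\lambda$. To leading order, the error of $\Phi(\bar D)$ is $\lambda'-\lambda$. This has the same mean square as $\lambda'+\lambda$. ∎

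The factor of two has a simple origin. When two agents move apart, each of them wins more often, and the binomial formula records this gain. But they also cancel each other more often. The others are then more often evenly split, and an agent who faces an even split always loses. This loss is too small to matter for any one of the other agents. Added over all of them, it takes back half of the gain.

## 6 Conclusions

We have determined what the Hamming distances predict in the non-adaptive minority game with random strategies and equally likely histories, when the number of histories exceeds $(1+\epsilon)P_c$. For a single agent, the binomial formula of D'Hulst and Rodgers cannot be improved to leading order. Its error is Gaussian and asymptotically independent of all the distances. The error accounts for a fraction $1-q/\arcsin q$ of the variance, which is largest when the agents do not randomize at all.

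An observer who also knows the strategies of the other agents meets a sharp transition at $P_c$. Below it he recovers the success rate exactly, and above it he does no better than the binomial formula. For the population as a whole, the best prediction lies halfway between that formula and the constant $\tau_0$. Table 1 lists the limiting values for the stochastic version.

Two restrictions remain. For the distances alone, we have only placed the transition between $(1-\epsilon)sN$ and $(1+\epsilon)P_c$, a window of order $\log\log N$ in the memory $m$. Also, our proof reverses the strategies of each agent while keeping the weights fixed. It therefore does not cover the adaptive version of the game, in which the weights depend on the strategies.

## References

[1] W. B. Arthur, Am. Econ. Rev. **84**, 406 (1994).

[2] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[3] M. Hart, P. Jefferies, N. F. Johnson and P. M. Hui, *Crowd-anticrowd theory of the Minority Game*, cond-mat/0005152.

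[4] R. D'Hulst and G. J. Rodgers, *The Hamming Distance in the Minority Game*, Physica A **270** (1999), adap-org/9902001.

[5] A. M. Odlyzko, J. Combin. Theory Ser. A **47**, 124 (1988).

[6] R. Kueng and J. A. Tropp, *Binary component decomposition Part I*, arXiv:1907.13603.

[7] P. Erdős and A. Rényi, Publ. Math. Inst. Hungar. Acad. Sci. **8**, 229 (1963).

[8] A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová and M. I. Jordan, SIAM J. Math. Data Sci. **1**, 161 (2019).

[9] J. Scarlett and V. Cevher, *Phase transitions in the pooled data problem*, Adv. Neural Inf. Process. Syst. **30** (2017).

[10] W. de Launey and D. A. Levin, Cryptogr. Commun. **2**, 307 (2010).

[11] A. Cavagna, Phys. Rev. E **59**, R3783 (1999).

[12] N. F. Johnson, P. M. Hui, R. Jonson and T. S. Lo, Phys. Rev. Lett. **82**, 3360 (1999).

[13] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

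[14] G. Reeves, J. Xu and I. Zadik, *The all-or-nothing phenomenon in sparse linear regression*, Proc. COLT (2019).

[15] D. Nualart and G. Peccati, Ann. Probab. **33**, 177 (2005).

[16] G. Peccati and C. A. Tudor, Séminaire de Probabilités XXXVIII, 247 (2005).

[17] I. Nourdin, G. Peccati and G. Reinert, Ann. Probab. **38**, 1947 (2010).

## Table 1

| $s$ | Explained fraction, one agent | Probability of the best guess, Eq. (9) | Explained fraction, population |
|---|---|---|---|
| 1 | $2/\pi\approx0.637$ | $0.794$ | $1/(\pi-2)\approx0.876$ |
| 2 | $3/\pi\approx0.955$ | $0.932$ | $0.978$ |
| 3 | $0.981$ | $0.956$ | $0.991$ |

**Table 1.** Limits as $N\to\infty$ in the stochastic version of the game, with $P\ge(1+\epsilon)P_c$, for an observer who knows all the Hamming distances.
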